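# Span Alignment: Provable Hard-Label Sign Recovery from Logarithmically Many Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang et al. recently proposed *Normal Alignment* for recovering neuron signs in hard-label (S1) ReLU networks. In an idealized Gaussian model, they prove that one vote at one dual point is correct with probability above 1/2. Their exact method, *eSOE+Alignment*, is guaranteed only if the confident votes are correct and a rank condition holds. Neither hypothesis is proved.

We introduce *Span Alignment*, which compares a signature with the span of many decision-facet normals and uses no dual points. Consider a Kaiming-initialized network with $L$ hidden layers whose input dimension and widths lie between $n$ and $\omega n$. Both $L$ and $\omega$ may grow as small powers of $n$. We prove that, with high probability, a single set of $O(\omega^2L^2\log n)$ normals, found by ordinary bisection, gives every sign in the first $L-1$ hidden layers in polynomial time. The last hidden layer is also recovered when it is narrow. We assume no independence of votes and no rank condition, and the layers may be expansive. For a single layer with independent Gaussian suffix coefficients, we show that the number of normals is optimal up to a constant factor.

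## 1 Introduction

The parameters of a deep neural network (DNN) are costly to obtain, and it is natural to ask how much of them a query interface gives away. Carlini, Jagielski and Mironov [7] treated this question as a cryptanalytic one at CRYPTO 2020. Their attack removes one layer at a time. *Signature recovery* finds each neuron up to a nonzero scalar, and *sign recovery* decides on which side of its hyperplane the neuron is active. For raw outputs, polynomial-time sign recovery was given by Canales-Martínez et al. [4] and refined in [12,17].

**Hard-label extraction.** In the S1 setting the attacker sees only the winning class. After the first attack of Chen et al. [8], Carlini et al. [6] based extraction on *dual points*, where a neuron switches on the decision boundary. Ito, Miura and Todo [15] observed that some neurons of deep networks almost never switch, so that their dual points are hard to collect.

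**Existing Sign Recovery Methods in S1 and Their Limitations.** Hard-label *SOE* [5] is exact but needs a strongly contractive network. *Future Toggle* [6], *Normal Alignment* [20] and the *cosine method* [16] apply more widely. They aggregate between tens and a thousand dual points per neuron, and the accuracy of the aggregate is established by experiments or approximate models. Tang et al. [20] obtain exact recovery with *eSOE+Alignment*, under two hypotheses that they check experimentally.

One wrong sign corrupts the extraction of all later layers, so a guarantee has to cover all neurons at once. We know of no such guarantee for these methods on the inner layers of a deep non-contractive network, even one with random weights.

**Our Contributions.** Every normal of the decision boundary carries a little information about every neuron. *Span Alignment* collects it as follows. It splits a set of boundary points by the neuron's hyperplane, takes the larger part, and measures how much of the signature lies in the span of the corresponding normals.

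1. **An Analysis of All Normals Jointly.** Theorem 1 bounds the score on both sides of a neuron. It needs only Gaussian weights in the target layer. All other weights, all biases and the depth are arbitrary, and the points may be found adaptively.
2. **Exact Recovery without the Two Hypotheses.** Theorem 2, our main result, treats Kaiming-initialized networks [14], the distribution that motivates the model of [20]. Once $O(\omega^2L^2\log n)$ random pairs of inputs with different labels have been found, all signs of layers $1,\dots,L-1$ are recovered with high probability. Neurons that never switch on the sample are included.
3. **Exponentially Fewer Normals.** Voting needs at least one dual point per neuron. For fixed $L$ and $\omega$, we need $O(\log n)$ normals for the whole network.
4. **A Matching Lower Bound.** Suppose $m\ge16r$ neurons are seen through a space of dimension $r$, with independent Gaussian suffix coefficients. For $m$ up to nearly $r^{3/2}$, Theorem 3 shows that $\Theta((m/r)^2\log m)$ transition-point normals are necessary and sufficient to make the expected number of errors small.

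**Table 1.** Sign recovery in the S1 setting.

| Method | Data used | Guarantee |
|---|---|---|
| Hard-label SOE [5] | one facet | exact for strongly contractive layers |
| Cosine method [16] | about 50 dual points per neuron | approximate variance model |
| Normal Alignment [20] | 200 dual points per neuron | one vote, in an idealized model |
| eSOE+Alignment [20] | the same, plus compatible points | exact if the confident votes are right and a rank condition holds |
| **Span Alignment** | $O(\omega^2L^2\log n)$ facets in total | exact with high probability on layers $1,\dots,L-1$ of Kaiming networks |

The figures 50 and 200 are experimental budgets. Our results are asymptotic, with unoptimized constants, and we make no claim about trained target layers. Theorem 2 covers the last hidden layer only when it is at most a third as wide as the input and the earlier layers.

**Origins of the techniques.** The observation that normals on the active side align better with the signature is due to [20] and [16]. Testing a vector against the span of observations goes back to MUSIC [19]. Ramesh, Murthy and Tyagi [18] proved a rate of the same form as Theorem 3 for support recovery from independent samples. Our proofs use Gaussian conditioning [1,2] and the layer-by-layer concentration of [10,13]. The main new difficulty is that the same weights determine both the normals and the points at which they are measured.

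## 2 Preliminaries

### 2.1 Notations and Definitions

We write $[m]=\{1,\dots,m\}$, and $P_U$ for the orthogonal projector onto a subspace $U$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes an absolute constant that may change from line to line.

A network with $L$ hidden layers and $q$ classes maps $x=x^{(1)}$ to
$$x^{(\ell+1)}=\mathrm{ReLU}\big(A^{(\ell)}x^{(\ell)}+b^{(\ell)}\big),\qquad A^{(\ell)}\in\mathbb R^{d^{(\ell+1)}\times d^{(\ell)}},\quad \ell\in[L].$$
Put $\phi(x)=x^{(L+1)}$. The logit of class $a$ is $\mathcal F_a(x)=\langle w_a,\phi(x)\rangle+o_a$, and the oracle returns the first class with the largest logit. The *mask* $I_x^{(\ell)}$ is the diagonal 0/1 matrix marking the neurons of layer $\ell$ with positive preactivation.

Fix a target layer $k$, and write $A=A^{(k)}$ and $m=d^{(k+1)}$. The *prefix* is the map $x\mapsto x^{(k)}$. Its local matrix is
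$$F_x=I_x^{(k-1)}A^{(k-1)}\cdots I_x^{(1)}A^{(1)},$$
and the *control space* $V_x$ is the column space of $F_x$. Empty products are the identity. The effect of neuron $(k,i)$ on the last hidden layer is
$$\xi_i(x)=I_x^{(L)}A^{(L)}\cdots I_x^{(k+1)}A^{(k+1)}e_i .$$

**Definition 1 (Gain vector).** For classes $a<b$, put $w=(w_a-w_b)/\sqrt2$. The gain vector $g(x)\in\mathbb R^m$ has $i$-th entry $\langle w,\xi_i(x)\rangle$ if neuron $(k,i)$ is active at $x$, and $0$ otherwise.

**Definition 2 (Regular transition point).** An input $x$ is a regular transition point if exactly two logits are maximal at $x$, no preactivation is zero, and the gain vector of these two classes is nonzero.

By the chain rule, the decision-facet normal at such a point is parallel to $F_x^\top A^\top g(x)$.

We use two standard inequalities for a standard Gaussian vector $z$ [3, Chapters 2 and 5]. Each holds with probability at least $1-2e^{-\lambda}$:

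- **(G1)** $|z^\top Hz-\operatorname{tr}H|\le2\|H\|_F\sqrt\lambda+2\|H\|\lambda$ for a fixed matrix $H$.
- **(G2)** $|f(z)-\mathbb Ef(z)|\le K\sqrt{2\lambda}$ for a $K$-Lipschitz function $f$.

### 2.2 Extraction Goal and Assumptions

The goal is to find the active side of every neuron. We keep the attack model of [20].

- **Access.** The architecture is known, any input may be queried, and arithmetic is exact.
- **Signatures.** When layer $k$ is attacked, the earlier layers are known. For each neuron $j$ the attacker has a nonzero multiple $(\widehat A_j,\widehat b_j)$ of its weights and bias.
- **Normals.** A regular transition point and the direction of its normal are measured with $O(d^{(1)})$ binary searches, as in [6,8,20].

In an actual extraction, the earlier neurons are known only up to positive scalars. Theorem 2 accounts for this.

## 3 Normal Alignment, eSOE and Their Limitations

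At a dual point $x$ of neuron $j$, Normal Alignment projects the two adjacent normals to the control space and normalizes them. It votes for the side whose normal has the larger absolute inner product with $\widehat A_j$. Let $p_i=P_{V_x}A_i^\top$, and let $\tau=\sum_i\langle p_i,p_j\rangle^2$, summed over the other active neurons. If the gains of the active neurons are i.i.d. centered Gaussians, the vote is correct with probability
$$\frac12+\frac1\pi\arcsin\frac{\|p_j\|^2}{\sqrt{\|p_j\|^4+4\tau}}\tag{1}$$
[20, Propositions 2 and 4].

The method eSOE+Alignment deletes the neurons confidently voted inactive. It then solves a linear system built from transition points that share their masks from layer $k$ onward [20, Proposition 6].

- **Limitation 1: Dependent votes.** All votes for a neuron involve the same outgoing weights, which also determine where the dual points lie. Hence (1) gives no bound on the error of the majority.
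- **Limitation 2: Conditional exactness.** The guarantee for eSOE+Alignment assumes that every deleted neuron is really inactive. It also assumes that the compatible points found give a system of corank one.
- **Limitation 3: One neuron per measurement.** A dual point votes only for the neuron that switches there.

## 4 Hard-Label Sign Recovery via *Span Alignment*

### 4.1 Removing the Influence of the Search

A search for boundary points probes $A$ in only a few directions, and the attacker knows which ones. We discard those directions.

**Definition 3 (Blind search).** A blind search makes a bounded number of label queries, each chosen from its own coins and the earlier answers. It either aborts or outputs $T$ *brackets*, which are segments whose endpoints were queried and received different labels. The point $x_t$ is the limit of bisection in the $t$-th bracket, where the left endpoint always keeps its label. The search is *regular* if the prefix is affine on every bracket and every $x_t$ is a regular transition point.

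Let $E$ be the span of the vectors $x^{(k)}$ over the inputs queried by the search. The later queries that locate $x_t$ and measure its normal are not included. The *transcript* consists of the coins, all parameters other than $A$, and the vectors $Ax^{(k)}$ for the inputs queried by the search. It is used only in the analysis.

If the prefix is affine on a bracket, then $x^{(k)}\in E$ throughout that bracket. The transcript therefore determines whether the search is regular. If it is, the transcript also determines the points $x_t$, their masks and their gain vectors.

**Lemma 1.** *Let the rows of $A$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite, and fix all other parameters. Given the transcript, $A$ has its Gaussian conditional law given $AP_E$, with $E$ treated as fixed. In particular, if $\Sigma=\mathrm{Id}$, the rows of $AP_{E^\perp}$ are conditionally independent standard Gaussian vectors in $E^\perp$.*

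*Proof.* A linear change of coordinates reduces to $\Sigma=\mathrm{Id}$. We use induction on the number of queries, as in [1,2]. The next query $x$ is a function of the current transcript. If $x^{(k)}$ lies in the current span, nothing is revealed. Otherwise let $e$ be its normalized component orthogonal to that span. The new information is exactly $Ae$. By the induction hypothesis, it is conditionally independent of the restriction of $A$ to the orthogonal complement of the enlarged span. ∎

### 4.2 The Alignment Score

Let $Q_t$ be the projector onto $V_{x_t}\cap E^\perp$. Let $r_t$ be its rank, and put $r=\min_tr_t$ and $u_t=g(x_t)/\|g(x_t)\|$.

Applying the pseudoinverse of $F_{x_t}^\top$ to the measured normal gives a multiple of $P_{V_{x_t}}A^\top u_t$. The attacker can therefore compute, up to sign, the *reduced normal*
$$\nu_t=Q_tA^\top u_t\,/\,\|Q_tA^\top u_t\|.$$
Let $\hat v_j$ be $P_{E^\perp}\widehat A_j^\top$, rescaled to length $\sqrt{\dim E^\perp}$. For $S\subseteq[T]$, let $N_S$ have the columns $\nu_t$, $t\in S$, and define
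$$R_S=N_S(\mathrm{Id}+N_S^\top N_S)^{-1}N_S^\top,\qquad \mathrm{sc}_j(S)=\hat v_j^\top R_S\hat v_j-\operatorname{tr}R_S .$$
The matrix $R_S$ is a regularized projector onto the span of the normals. Its trace is the mean alignment of an unrelated random vector. The score does not depend on the scalar in the signature or on the orientation of the normals.

**Algorithm (*Span Alignment*, with parameter $\lambda$).** For each neuron $j$:

1. Split $[T]$ by the sign of $\widehat A_jx_t^{(k)}+\widehat b_j$. Let $S_j$ be the larger part, or the part containing $1$ in case of a tie.
2. Declare the side of $S_j$ active if $\mathrm{sc}_j(S_j)>4\sqrt{T\lambda}$, and inactive otherwise.

The algorithm uses only linear algebra and runs in polynomial time.

### 4.3 Separation of the Two Sides

For a neuron $j$ and a set $S$, define vectors $\beta,\gamma$ and a matrix $\Gamma$, all indexed by $S$, by
$$\beta_t=u_{t,j},\qquad\gamma_t=\sqrt{r_t}\,u_{t,j},\qquad\Gamma_{tt'}=\langle u_t,u_{t'}\rangle\frac{\operatorname{tr}(Q_tQ_{t'})}{\sqrt{r_tr_{t'}}}.$$
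The matrix $\Gamma$ is the Gram matrix of the tensors $u_t\otimes Q_t/\sqrt{r_t}$. The *signal* of neuron $j$ on $S$ is
$$\Lambda_j(S)=\gamma^\top(\mathrm{Id}+\Gamma)^{-1}\gamma=\max_y\big(2\gamma^\top y-y^\top(\mathrm{Id}+\Gamma)y\big).$$
The second expression shows that the signal cannot decrease when $S$ grows.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $A$ have i.i.d. centered Gaussian entries, and fix all other weights and all biases arbitrarily. Let $\lambda\ge1$. Condition on a transcript of a blind search that is regular and satisfies $C_0\lambda\le T\le r/(C_0\lambda)$. For each $j$ and $S$, the following hold with conditional probability at least $1-C_0Te^{-\lambda}$.*

*(a) If neuron $j$ is inactive at $x_t$ for all $t\in S$, then $\mathrm{sc}_j(S)\le3\sqrt{T\lambda}$.*

*(b) If $\|\beta\|\le1/C_0$, then $\mathrm{sc}_j(S)\ge\frac15\Lambda_j(S)-C_0\big(\sqrt{T\lambda}+T\|\beta\|^2\big)$.*

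*Proof.* Scale the entries to variance one. By Lemma 1, $G=AP_{E^\perp}$ is standard Gaussian on $E^\perp$, while the $u_t$ and $Q_t$ are fixed. Let $v$ be the $j$-th row of $G$, written as a column. We apply (G1) and (G2) a total of $O(T)$ times, which accounts for the failure probability. The constants $C$ below do not depend on $C_0$.

*Step 1: Normalization.* Let $N$ have the columns $Q_tG^\top u_t/\sqrt{r_t}$, $t\in S$, and put
$$R=N(\mathrm{Id}+N^\top N)^{-1}N^\top,\qquad Z=v^\top Rv-\operatorname{tr}R .$$
Then $0\preceq R\preceq\mathrm{Id}$ and $\operatorname{rank}R\le T$. Also $R_S=N(\Omega+N^\top N)^{-1}N^\top$, where $\Omega$ is the diagonal matrix of the squared column norms of $N$.

By (G1), the diagonal entries of $\Omega$ and the ratio $\|v\|^2/\dim E^\perp$ are within $\epsilon=C\sqrt{\lambda/r}$ of $1$. Hence $(1-2\epsilon)R\preceq R_S\preceq(1+2\epsilon)R$, and for large $C_0$,
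$$|\mathrm{sc}_j(S)-Z|\le C\epsilon(|Z|+T)\le\tfrac1{10}\big(|Z|+\sqrt{T\lambda}\big).\tag{2}$$

*Step 2: The inactive side.* Here $u_{t,j}=0$ for $t\in S$, so $R$ is independent of $v$. By (G1), $Z\le2\sqrt{T\lambda}+2\lambda\le2.5\sqrt{T\lambda}$. Together with (2), this proves (a).

*Step 3: Removing row $j$.* Write $N=N_0+\Delta$, where $\Delta$ has the columns $\beta_tQ_tv/\sqrt{r_t}$. The matrix $N_0$ is independent of $v$. Put
$$K=(\mathrm{Id}+N_0^\top N_0)^{-1},\quad R_0=N_0KN_0^\top,\quad\Lambda_0=\gamma^\top K\gamma,\quad\Lambda=\Lambda_j(S).$$
We claim that $\Lambda_0\ge\Lambda/2$. Take $y=(\mathrm{Id}+\Gamma)^{-1}\gamma$, so that $\gamma^\top y=\|y\|^2+y^\top\Gamma y=\Lambda$. We have
$$\mathbb E\|N_0y\|^2=\sum_{i\ne j}\Big\|\sum_ty_tu_{t,i}Q_t/\sqrt{r_t}\Big\|_F^2\le y^\top\Gamma y .$$
As a function of $G$, the norm $\|N_0y\|$ is Lipschitz with constant $\sum_t|y_t|/\sqrt r\le\|y\|\sqrt{T/r}$. So (G2) gives $\|N_0y\|^2\le2y^\top\Gamma y+\|y\|^2$, and hence $y^\top K^{-1}y\le2\Lambda$. The claim follows from the Cauchy–Schwarz inequality $(\gamma^\top y)^2\le\Lambda_0\,y^\top K^{-1}y$.

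*Step 4: Restoring row $j$.* Fix $N_0$. By (G1), for all $t\in S$,
$$|v^\top Hv-\operatorname{tr}H|\le C\sqrt{T\lambda}\ \text{ for }H\in\{R_0,R_0Q_t\},\qquad\big|\|Q_tv\|^2-r_t\big|\le C\sqrt{r_t\lambda}.\tag{3}$$
It follows that $\|\Delta\|_F\le2\|\beta\|$, and that $\Delta^\top v=\gamma+e$ with $\|e\|\le C\sqrt\lambda\,\|\beta\|$.

Now put $y_0=KN_0^\top v$, $y_1=K\gamma$ and $y=y_0+y_1$. Then
$$\|y_0\|^2+\|N_0y_0\|^2=v^\top R_0v\le CT,\qquad\|y_1\|^2+\|N_0y_1\|^2=\Lambda_0.\tag{4}$$
The number $v^\top Rv$ is the maximum of $2v^\top Nz-\|Nz\|^2-\|z\|^2$ over $z$. Choosing $z=y$ gives
$$v^\top Rv\ge v^\top R_0v+\Lambda_0+2\gamma^\top y_0+2e^\top y-\|\Delta y\|^2-2\langle N_0y,\Delta y\rangle.\tag{5}$$
We bound the last four terms using (4).

- The term $\gamma^\top y_0=\langle N_0y_1,v\rangle$ is a centered Gaussian of variance at most $\Lambda_0$. Its absolute value is at most $\sqrt{2\lambda\Lambda_0}$.
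- We have $|e^\top y|\le C\sqrt{\lambda(T+\Lambda_0)}$ and $\|\Delta y\|^2\le C\|\beta\|^2(T+\Lambda_0)$.
- The parts of $\langle N_0y,\Delta y\rangle$ that involve $y_1$ contribute at most $C\|\beta\|(\sqrt{T\Lambda_0}+\Lambda_0)$.
- The remaining part is $\langle N_0y_0,\Delta y_0\rangle=\sum_t\beta_ty_{0,t}\,r_t^{-1/2}\,v^\top R_0Q_tv$. By (3), replacing each $v^\top R_0Q_tv$ with $\operatorname{tr}(R_0Q_t)\in[0,T]$ changes it by at most $CT\sqrt{\lambda/r}$. The resulting sum is linear in $v$, with standard deviation at most $T/\sqrt r$, because $\|KN_0^\top\|\le1$ and $\|\beta\|\le1$. So this part is at most $CT\sqrt{\lambda/r}\le C\sqrt{T\lambda}$ in absolute value.

Finally, $\operatorname{tr}R$ is the sum of the 1-Lipschitz function $s^2/(1+s^2)$ over the singular values of $N$. By Mirsky's inequality, the ordered singular values of $N$ and $N_0$ differ by at most $\|\Delta\|_F$ in Euclidean norm. Therefore $|\operatorname{tr}R-\operatorname{tr}R_0|\le2\sqrt T$.

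Insert these bounds and (3) into (5). Using $\|\beta\|\le1/C_0$, $\lambda\le T$ and the inequality of arithmetic and geometric means, we obtain
$$Z\ge\Lambda_0/2-C\big(\sqrt{T\lambda}+T\|\beta\|^2\big).$$
Step 3 and (2) now give (b). ∎

By (a), a verdict of "active" is reliable whatever the rest of the network is. It remains to show that an active side always has enough signal.

## 5 Exact Sign Recovery on Kaiming Networks

### 5.1 The Recovery Guarantee

**Definition 4 (Kaiming network).** All weights are independent centered Gaussians of variance $2/\text{fan-in}$, and the hidden biases are zero. The output bias $o$ belongs to a fixed set $\mathbb B\subset\mathbb R^q$ of size at most $n^{3q}$. It may be chosen as any function of the weights.

The case $\mathbb B=\{0\}$ is the initialization of [14]. A finer set lets the owner calibrate the output bias. This matters at large depth, where an uncalibrated network tends to give almost all inputs the same label.

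The search is the first step of the attack in [6]. Draw $J$ independent pairs of standard Gaussian inputs and keep the first $T$ pairs whose two labels differ. Bisect each of these $B=\lceil C_1L\log n\rceil$ times to obtain the brackets. The same $T$ normals are used in every layer. After each layer, the attacker rescales its recovered rows to unit length.

**Theorem 2.** *For every $q\ge2$ there are constants $c,C_1,n_0>0$ such that the following holds for $n\ge n_0$. Consider a Kaiming network with $n\le d^{(1)},\dots,d^{(L+1)}\le\omega n$, and let*
$$C_1\,\omega^2L^2\log n\ \le\ T\ \le\ J\ \le\ n^c .$$
*With probability at least $1-n^{-c}$ over the weights and the pairs, either fewer than $T$ pairs have two different labels, or both of the following hold.*

*(a) Span Alignment with $\lambda=(3q+3)\log n$ recovers every sign in layers $1,\dots,L-1$.*

*(b) If $3d^{(L+1)}\le\min_{\ell\le L}d^{(\ell)}$, then hard-label SOE, applied to any one of the $T$ normals, recovers every sign in layer $L$.*

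The first alternative says only that the decision boundary was not found often enough. Suppose that no class has Gaussian measure above $1-p$. Then a pair has two different labels with probability at least $p$. For $J\ge2T/p$, the first alternative has probability at most $e^{-T/4}$, by Chernoff's bound.

**Conventions for the proof.** We write $\widetilde O(Y)$ for a quantity of norm at most $n^{Cc}Y$ for large $n$, where $C$ does not depend on $c$. Thus $\omega,L,T,J,B$ are $\widetilde O(1)$. The constant $c$ is chosen small at the end. An event is *overwhelming* if it fails with probability $O(e^{-n^c})$. We set
$$\delta=n^{-1/10},\qquad\mu=n^{-1/50},\qquad\eta=\text{the largest power of two not exceeding }n^{-1/200}.$$

By homogeneity, we may take the inputs to be $N(0,\mathrm{Id}/d^{(1)})$, the entries of $A^{(\ell)}$ to be $N(0,2/d^{(\ell+1)})$, and the $w_a$ to be standard Gaussian. This only rescales $\mathbb B$.

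Let $\mathcal X$ be the union of the $J$ segments, each parametrized by $[0,1]$. With overwhelming probability, the Gram matrix of their endpoints is entrywise within $n^{-1/3}$ of the identity. We fix such endpoints. Then:

- all points of $\mathcal X$ have norm in $[0.7,1.1]$;
- points on different segments make an angle of $\pi/2+O(n^{-1/3})$;
- points on one segment at parameter distance $s$ make an angle in $[s/2,3s]$, which is also at most $0.6\pi$.

On an interval where the input of a layer is affine, each neuron of that layer changes state at most once. So $\mathcal X$ splits into at most $J(\omega n+1)^L\le n^{2L}$ intervals on which all masks are constant. We call them *pieces*.

### 5.2 Geometry along the Segments

Define the angle map $\psi$ of [9] by $\cos\psi(\theta)=((\pi-\theta)\cos\theta+\sin\theta)/\pi$. For an initial angle $\theta_1\le0.6\pi$, put $\theta_{\ell+1}=\psi(\theta_\ell)$.

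The map $\cos\theta\mapsto\cos\psi(\theta)$ fixes $1$ and has derivative $1-\theta/\pi\in[0,1]$. Hence $\psi(\theta)\le\theta$ and $\sin^2(\psi(\theta)/2)\ge(1-\theta/\pi)\sin^2(\theta/2)$. Since $(1-s)^{-1/2}\le1+s$ on $[0,0.6]$ and $\sin(\theta/2)\ge\theta/\pi$, each step increases $1/\sin(\theta_\ell/2)$ by at most $1$. Consequently,
$$\frac2{\pi/\theta_1+\ell}\le\theta_\ell\le\theta_1.\tag{6}$$

The next lemma is a form of the weight distribution condition of Hand and Voroninski [13]. Following Cocola [10], we then apply it piece by piece.

**Lemma 2.** *Let $W$ have $p\in[n,n^2]$ rows and i.i.d. $N(0,2/p)$ entries, and let $U$ be a fixed subspace of dimension at most 6. Write $I_x$ for the mask of $Wx$. For large $n$, with probability at least $1-\exp(-n^{1/21})$, all unit vectors $x,x',v,v'\in U$ satisfy*
$$\Big|\langle I_xWv,I_{x'}Wv'\rangle-\big(1-\tfrac\theta\pi\big)\langle v,v'\rangle-\tfrac{\sin\theta}\pi v^\top Mv'\Big|\le n^{-1/4},$$
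$$\Big|\tfrac1p\operatorname{tr}(I_xI_{x'})-\tfrac{\pi-\theta}{2\pi}\Big|\le n^{-1/4},\qquad\|Wv\|_\infty\le n^{-1/4}.$$
*Here $\theta$ is the angle between $x$ and $x'$. The symmetric matrix $M$ exchanges $x$ and $x'$ and vanishes on their orthogonal complement, with $M=0$ if $\sin\theta=0$.*

*Proof.* Restricted to $U$, the rows are $\sqrt{2/p}\,z_i$ with $z_i$ standard Gaussian. The subtracted terms are the expectations, by integration in the plane of $x$ and $x'$ [13]. The sets
$$\{z:\langle z,x\rangle>0,\ \langle z,x'\rangle>0,\ \langle z,v\rangle\langle z,v'\rangle>s\},\qquad s\in[-\infty,\infty),$$
form a class of bounded VC dimension. By the Vapnik–Chervonenkis inequality [11, Theorem 12.5], all their empirical measures are within $n^{-1/3}$ of their probabilities, except with probability $p^{C}\exp(-n^{1/3}/32)$. Taking $s=-\infty$ gives the second bound.

Moreover, $\max_i\|z_i\|^2\le n^{1/20}$ except with probability $8p\exp(-n^{1/20}/4)$. This gives the third bound. For the first, integrate the tail probabilities over $0\le s\le n^{1/20}$, for both $v$ and $-v$. The total error is at most $4n^{1/20-1/3}+o(1/n)\le n^{-1/4}$. ∎

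For $x,x'\in\mathcal X$, let $\theta_1$ be their angle if they lie on the same segment, and let $\theta_1=\pi/2$ otherwise. Put $\kappa_k(x,x')=\prod_{\ell=k}^L(1-\theta_\ell/\pi)$.

**Lemma 3.** *With overwhelming probability over the hidden layers, the following hold for all $x,x'\in\mathcal X$, all target layers $k$, and all $\ell,i,i'$. Each equality is up to an additive error of at most $\delta$.*

1. *$\|x^{(\ell)}\|/\|x\|=1$, and the angle between $x^{(\ell)}$ and $x'^{(\ell)}$ is $\theta_\ell$.*
2. *The fraction of neurons of layer $\ell$ active at both $x$ and $x'$ is $(\pi-\theta_\ell)/(2\pi)$.*
3. *$\langle\xi_i(x),\phi(x')\rangle=0$.*
4. *$\langle\xi_i(x),\xi_{i'}(x')\rangle=\mathbf 1_{i=i'}\,\kappa_{k+1}(x,x')$.*

*Proof.* Put $\xi_i^{(k+1)}(x)=e_i$ and $\xi_i^{(\ell+1)}(x)=I_x^{(\ell)}A^{(\ell)}\xi_i^{(\ell)}(x)$. Condition on the layers before $\ell$, and take two of the pieces that these layers define. As $x,x'$ range over the two pieces, $x^{(\ell)}$ and $x'^{(\ell)}$ span at most four dimensions. For $\ell>k$, the vectors $\xi_i^{(\ell)}(x)$ and $\xi_{i'}^{(\ell)}(x')$ are constant there. Apply Lemma 2 to $A^{(\ell)}$ on the span of all these vectors. There are $n^{O(L)}$ applications in total, so they all succeed with overwhelming probability. Write $\epsilon=n^{-1/4}$.

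Each layer changes squared norms by a factor $1\pm\epsilon$. It changes cosines by the 1-Lipschitz map above, with an error $O(\epsilon)$. So norms and cosines have accumulated error $O(L\epsilon)$, and angles have error $O(\sqrt{L\epsilon})$. This proves items 1 and 2.

Let $\alpha_\ell$ be the supremum of $|\langle\xi_i^{(\ell)}(x),x'^{(\ell)}\rangle|/\|x'^{(\ell)}\|$ over $i,x,x'$. The third bound of Lemma 2 gives $\alpha_{k+1}\le2\epsilon$. Assume inductively that all vectors $\xi_i^{(\ell)}(x)$ have norm at most 2. The matrix $M$ exchanges the two directions, and $(1-\theta/\pi)+(\sin\theta)/\pi\le1$. So the first bound of Lemma 2 gives $\alpha_{\ell+1}\le(1+\epsilon)(\alpha_\ell+2\epsilon)$. Hence $\alpha_{\ell+1}=O(L\epsilon)$, which gives item 3.

If a vector $v$ has inner products at most $\alpha$ in absolute value with two unit vectors at angle $\theta$, then Gram–Schmidt gives $\sin\theta\,\|Mv\|\le3\alpha$. Therefore
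$$\langle\xi_i^{(\ell+1)}(x),\xi_{i'}^{(\ell+1)}(x')\rangle=(1-\theta_\ell/\pi)\langle\xi_i^{(\ell)}(x),\xi_{i'}^{(\ell)}(x')\rangle+O(\sqrt{L\epsilon}).$$
The accumulated error is $\widetilde O(n^{-1/8})\le\delta$. This proves item 4. Taking $x=x'$ and $i=i'$ also closes the induction on the norms. ∎

**Lemma 4.** *Fix hidden layers that satisfy Lemma 3. With overwhelming probability over the output weights, for all class pairs, all $k,i$ and all $x,x'\in\mathcal X$,*
$$\langle w,\xi_i(x)\rangle=\widetilde O(1),\qquad\langle g(x),g(x')\rangle=\tfrac m2\big(\kappa_k(x,x')+\widetilde O(\delta)\big).$$
*Moreover, $\langle w,\xi_i(x)-\xi_i(x')\rangle=\widetilde O(\sqrt\eta)$ whenever $x,x'$ lie on one segment at parameter distance at most $\eta$.*

*Proof.* The left-hand sides depend on $x,x'$ only through their pieces. We may therefore apply (G1) and (G2) with tail parameter $n^{2c}$ and take a union bound.

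The first estimate follows from $\|\xi_i(x)\|\le2$. For the last, Lemma 3 and (6) give $\|\xi_i(x)-\xi_i(x')\|^2\le2L\eta+4\delta$.

For the second, $\langle g(x),g(x')\rangle=w^\top Hw$ with $H=\sum_i\xi_i(x)\xi_i(x')^\top$, summed over the neurons active at both points. Lemma 3 gives
$$\operatorname{tr}H=\tfrac m2\big(\kappa_k(x,x')+O(\delta)\big),\qquad\|H\|_F^2\le2m+m^2\delta^2\le2m^2\delta^2 .$$
Now apply (G1). ∎

### 5.3 The Points Selected by Bisection

**Lemma 5.** *Except with probability $O(1/n)$, for every $o\in\mathbb B$ and every layer $k$, a search that finds $T$ pairs is regular. Moreover,*
$$\dim V_x=r_*(1+\widetilde O(\delta))\ \text{ for }x\in\mathcal X,\qquad r_t=r_*(1+\widetilde O(\delta)),$$
*where $r_*=\min\{d^{(1)},d^{(2)}/2,\dots,d^{(k)}/2\}\ge n/2$.*

*Proof.* Fix hidden layers that satisfy Lemma 3. At an endpoint of a piece, $\mathcal F_a-\mathcal F_b$ is Gaussian with variance at least $1/2$. By a union bound, it has absolute value at least $n^{-2L-3q-2}$ for all endpoints, all class pairs and all $o\in\mathbb B$, except with probability $O(1/n)$.

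With overwhelming probability, all $\|A^{(\ell)}\|$ and $\|w_a-w_b\|$ are at most $n$. Then $\mathcal F_a-\mathcal F_b$ is $2n^{L+1}$-Lipschitz in the segment parameter. Each bracket has parameter length $2^{-B}$ and contains a zero of such a difference. For large $C_1$, it therefore lies in the interior of one piece.

A preactivation that vanishes in the interior of a piece vanishes on the whole piece. This has probability zero, since the input of its layer is nonzero. Almost surely, two logits tie at only finitely many points of $\mathcal X$, and a third logit agrees with them at none of these. The gain vectors are nonzero by Lemma 4. So the search is regular.

For any fixed masks, the product defining $F_x$ almost surely has rank equal to the minimum of $d^{(1)}$ and the ranks of the masks. Indeed, a minor of that size is a nonzero polynomial in the weights. There are finitely many choices of masks, so this holds for all of them at once. The claims on dimensions now follow from item 2 of Lemma 3 and from $\dim E\le2J+TB=\widetilde O(1)$. ∎

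Bisection might still select points at which the gain of some neuron is unusually small. The next lemma rules this out. We show that the approximate positions of the points lie in a short list determined by noisy logits, and that noisy logits reveal almost nothing about the gains.

The lemma remains true, with the same proof, if $x^{(k)}$ is expressed in other linear coordinates that depend only on the earlier layers. We use this in Sect. 5.4.

**Lemma 6.** *There is a constant $c_q>0$, depending only on $q$, such that the following holds except with probability $\widetilde O(n^{-1/200})$. Take any $o\in\mathbb B$ for which the search finds $T$ pairs, any $k<L$ and any $j$. If neuron $(k,j)$ is active at all points of a set $S$ with $|S|\ge T/2$, then*
$$\Lambda_j(S)\ge c_q\,\frac T{\omega k}.$$

*Proof.* Fix hidden layers that satisfy Lemma 3.

*Step 1: A short list of outcomes.* Let $\mathcal Y$ be the grid of points of $\mathcal X$ whose parameter is a multiple of $\eta$. It has $\widetilde O(1/\eta)$ points. For the analysis only, define the *noisy logits*
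$$f_a(y)=\langle w_a,\phi(y)\rangle+\mu\,\zeta_{a,y},\qquad y\in\mathcal Y,$$
with independent standard Gaussians $\zeta_{a,y}$.

For distinct grid points, Lemma 3 and (6) give $\|\phi(y)-\phi(y')\|\ge\eta/(CL)$. So the noise changes the sign of $\langle w_a-w_b,\phi(y)-\phi(y')\rangle$ with probability $\widetilde O(\mu/\eta)$. Hence, except with probability $\widetilde O(\mu/\eta^3)=\widetilde O(n^{-1/200})$, the functions $f_a-f_b$ and $\mathcal F_a-\mathcal F_b$ order the grid in the same way, without ties, for all $a<b$. This event does not involve $o$.

Given the order, the sign pattern of $\mathcal F_a-\mathcal F_b$ on $\mathcal Y$ has at most $2|\mathcal Y|+1$ possibilities. Thus the noisy logits determine a list of at most $(2|\mathcal Y|+1)^{q^2}\le n^{q^2}$ labelings of the grid. On the event above, the list contains the true labeling for every $o$.

A labeling determines the $T$ selected segments and the first $\log_2(1/\eta)$ bisection steps on each. Call the resulting left endpoints $y_1,\dots,y_T$ its *anchors*. For the true labeling, $x_t$ is within parameter distance $\eta$ of $y_t$.

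*Step 2: The gains at the anchors remain random.* Condition on the noisy logits. Let $\Phi$ have the columns $\phi(y)$, $y\in\mathcal Y$. The vectors $w_a$ are now independent Gaussians, each with covariance
$$\mathrm{Id}-\Phi(\Phi^\top\Phi+\mu^2\mathrm{Id})^{-1}\Phi^\top\ \succeq\ \mathrm{Id}-\mu^{-2}\Phi\Phi^\top .$$
The vector $w=(w_a-w_b)/\sqrt2$ has the same covariance.

Fix a labeling from the list that selects $T$ segments. Fix also a layer $k<L$, a neuron $j$, a class pair, and a set $S'\subseteq[T]$ of size $s=\lceil T/q^2\rceil$. Consider the Gaussian vector
$$z=\big(\langle w,\xi_j(y_t)\rangle\big)_{t\in S'}.$$
The anchors lie on different segments, so $\kappa_{k+1}(y_t,y_{t'})$ has the same value $\kappa$ for all $t\ne t'$. Since $k<L$, (6) gives $1-\kappa\ge\theta_{k+1}/\pi\ge1/(2\pi k)$. Items 3 and 4 of Lemma 3 now give
$$\operatorname{Cov}(z)\succeq\big(1-\kappa-T\delta-T|\mathcal Y|\delta^2/\mu^2\big)\mathrm{Id}\succeq\frac1{10k}\mathrm{Id}.\tag{7}$$

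Let $\Pi$ be the Gram matrix, in the Frobenius inner product, of the matrices $P_{V_{y_t}}/\sqrt{\dim V_{y_t}}$ for $t\in S'$. It is positive semidefinite with trace $s$. So its eigenvectors with eigenvalue at most 2 span a subspace $U$ of dimension $p\ge s/2$. This subspace is fixed under our conditioning.

By (7), the density of $P_Uz$ on $U$ is at most $(10k/2\pi)^{p/2}$, whatever its mean. A ball of radius $\varrho$ in $U$ has volume at most $(2\pi e/p)^{p/2}\varrho^p$. Hence, for $\varepsilon\le1/8$,
$$\Pr\big[\|P_Uz\|\le\varepsilon\sqrt{s/k}\big]\le(8\varepsilon)^{s/2}.$$
Choose $\varepsilon=\varepsilon(q)$ so that this is at most $4^{-T}$. The labeling, layer, neuron, class pair and set $S'$ can be chosen in at most $n^{q^2+2}2^T$ ways. For large $C_1$, except with probability $1/n$, all these choices satisfy
$$\|P_Uz\|>\varepsilon\sqrt{s/k}.\tag{8}$$

*Step 3: From the anchors to the transition points.* Assume the events of Steps 1 and 2 and of Lemmas 4 and 5. Take $o,k,j,S$ as in the statement, and use the anchors of the true labeling. By the pigeonhole principle, some $S'\subseteq S$ of size $s$ consists of points with the same class pair. Let $\gamma$ and $\Gamma$ be those of $S'$. Neuron $j$ is active on $S'$, so Lemmas 4 and 5 give
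$$\gamma=\sqrt{2r_*/m}\,\big(z+\widetilde O(\sqrt\eta)\big).\tag{9}$$

By item 2 of Lemma 3, the masks at $x_t$ and $y_t$ differ in $\widetilde O(\eta n)$ entries. Changing one entry changes $F_x$ by a matrix of rank at most one. So $F_{x_t}-F_{y_t}$ has rank $\widetilde O(\eta n)$. The image of its kernel under $F_{x_t}$ lies in both control spaces. Intersecting this image with $E^\perp$ gives a common subspace of $V_{x_t}\cap E^\perp$ and $V_{y_t}$, of codimension $\widetilde O(\eta n)$ in each. Therefore
$$\|Q_t-P_{V_{y_t}}\|_F=\widetilde O(\sqrt{\eta n}).$$

By Lemma 4, there is one number $\rho\in[0,1]$ such that $\langle u_t,u_{t'}\rangle=\rho+\widetilde O(\delta)$ for all distinct $t,t'\in S'$. It follows that
$$\Gamma=(1-\rho)\mathrm{Id}+\rho\Pi+\widetilde O(\sqrt\eta)\preceq2\,\mathrm{Id}+\Pi .$$
Hence $(\mathrm{Id}+\Gamma)^{-1}\succeq(3\,\mathrm{Id}+\Pi)^{-1}\succeq P_U/5$. Using (8), (9) and $2r_*/m\ge1/\omega$, we conclude that
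$$\Lambda_j(S)\ge\Lambda_j(S')\ge\tfrac15\|P_U\gamma\|^2\ge\frac{\varepsilon^2}{20q^2}\cdot\frac T{\omega k}.\qquad∎$$

### 5.4 Unknown Neuron Scales

If the earlier signs are correct, the attacker's version of the input to layer $k$ is $D^{(k)}x^{(k)}$. Here $D^{(k)}$ is the positive diagonal matrix given by
$$D^{(1)}=\mathrm{Id},\qquad D^{(k+1)}_{ii}=1/\|A_i^{(k)}(D^{(k)})^{-1}\|.$$
It depends only on the layers before $k$.

Suppose that $D^{(k)}$ has condition number at most 2. By (G1), the numbers $\|A_i^{(k)}(D^{(k)})^{-1}\|^2$ are all within a factor $1\pm Cn^{c-1/2}$ of their common mean, with overwhelming probability. By induction, every $D^{(k)}$ is a scalar multiple of $\mathrm{Id}+\widetilde O(n^{-1/2})$.

We now use the attacker's coordinates. The target matrix $A$ is a scalar multiple of $A^{(k)}(D^{(k)})^{-1}$. Given the earlier layers, its rows are independent $N(0,\Sigma)$ vectors with $\Sigma=\mathrm{Id}+\widetilde O(n^{-1/2})$. The vectors $u_t$ are unchanged.

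**Lemma 7.** *Condition on a regular transcript with $r\ge n/3$, $\|AP_E\|=\widetilde O(\sqrt n)$ and $u_{t,j}=\widetilde O(n^{-1/2})$ for all $t$. There is a conditionally standard Gaussian matrix $G$ on $E^\perp$ with the following property. With overwhelming probability, replacing $AP_{E^\perp}$ by $G$ changes each score $\mathrm{sc}_j(S)$ by $\widetilde O(n^{-1/2})$.*

*Proof.* By Lemma 1 and the formula for Gaussian conditioning,
$$A_\perp:=AP_{E^\perp}=G(\mathrm{Id}+Y)+X.$$
Here $X$ is the conditional mean, and $\mathrm{Id}+Y$ is the square root of the conditional covariance of a row. Both are determined by the transcript. The bounds on $\Sigma$ and $AP_E$ give $\|Y\|=\widetilde O(n^{-1/2})$ and $\|X\|=\widetilde O(1)$.

Take $u,u'\in\{e_j,u_1,\dots,u_T\}$, and let $Q$ be one of $P_{E^\perp}$, $Q_t$ and $Q_tQ_{t'}$. For a fixed matrix $H$, (G1) gives
$$u^\top GHG^\top u'=\langle u,u'\rangle\operatorname{tr}H+\widetilde O(\|H\|_F).$$
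Apply this to $H=Q$ and to $H=(\mathrm{Id}+Y)Q(\mathrm{Id}+Y)-Q$. The terms containing $X$ are either constants of size $\widetilde O(1)$ or centered Gaussians with standard deviation $\widetilde O(1)$. We obtain
$$u^\top GQG^\top u'=\langle u,u'\rangle\operatorname{tr}Q+\widetilde O(\sqrt n),$$
$$u^\top\big(A_\perp QA_\perp^\top-GQG^\top\big)u'=\widetilde O\big(\sqrt n\,|\langle u,u'\rangle|+1\big).$$

The squared norms used to normalize $\nu_t$ and $\hat v_j$ are thus at least $n/4$, and they change by a factor $1+\widetilde O(n^{-1/2})$. Since $\langle e_j,u_t\rangle=\widetilde O(n^{-1/2})$, the vector $h=N_S^\top\hat v_j$ is $\widetilde O(1)$. Both $h$ and $N_S^\top N_S$ change by $\widetilde O(n^{-1/2})$. The claim follows from the identity
$$\mathrm{sc}_j(S)=h^\top(\mathrm{Id}+N_S^\top N_S)^{-1}h-|S|+\operatorname{tr}(\mathrm{Id}+N_S^\top N_S)^{-1},$$
in which the inverse has norm at most 1. ∎

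### 5.5 Proof of Theorem 2

(a) Fix $o\in\mathbb B$ and a neuron $(k,j)$ with $k<L$, and compute its score with the correct prefix. Suppose that the search finds $T$ pairs. On the events of Lemmas 3–5, the search is regular, $r\ge n/3$, and $u_{t,j}=\widetilde O(n^{-1/2})$. In particular $\|\beta\|^2=\widetilde O(1/n)$. With overwhelming probability we also have $\|AP_E\|\le\|A\|=\widetilde O(\sqrt n)$.

So the hypotheses of Theorem 1 and Lemma 7 hold. These hypotheses and the set $S_j$ are determined by the transcript, so the conditional probability bounds apply. We use Theorem 1 for the matrix $G$ of Lemma 7. The probability that the hypotheses hold and a conclusion fails, for some $o,k,j$, is at most
$$n^{3q}\cdot L\omega n\cdot2C_0T\,n^{-3q-3}\le1/n .$$
This covers all $o\in\mathbb B$ at once, and hence the bias that was actually chosen.

If the neuron is inactive on $S_j$, its score is at most $3\sqrt{T\lambda}+o(1)$, which is below the threshold. If it is active on $S_j$, Lemma 6 and the lower bound on $T$ give
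$$\Lambda_j(S_j)\ge\frac{c_qT}{\omega L}\ge c_q\sqrt{C_1T\log n}.$$
For large $C_1$, its score is then at least $5\sqrt{T\lambda}-o(1)$, which is above the threshold. In both cases the verdict is correct.

By induction on $k$, the attacker always holds the correct prefix. The total failure probability is $\widetilde O(n^{-1/200})$, which is at most $n^{-c}$ for small $c$.

(b) This is the argument of [5]. For $k=L$, Lemma 5 gives $\dim V_{x_t}\ge d^{(L+1)}$. By the rank argument in that lemma, $A^{(L)}F_{x_t}$ almost surely has full row rank. So the normal has a unique expansion in the columns of $F_{x_t}^\top\widehat A^\top$. Its coefficients are nonzero multiples of the entries of $g(x_t)=I_{x_t}^{(L)}w$. Almost surely $w$ has no zero entry, so the zero coefficients are exactly those of the inactive neurons. ∎

**Remark.** For $k=L$, the gain of an active neuron depends only on the class pair, and (7) fails. This is why a wide last hidden layer is not covered. No further hidden layer depends on those signs. The remaining classifier is linear in the known features $\mathrm{ReLU}(\pm(\widehat A_jx^{(L)}+\widehat b_j))$.

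## 6 Optimality of the Number of Normals

We now return to the Gaussian gains assumed in (1), drawn independently at each point.

In the *independent-gain model*, the signatures $\widehat A_i$, $i\in[m]$, are standard Gaussian vectors, the signs $s_i$ are uniform, and the gains $g_{t,i}$ are standard Gaussian. All of these are independent. Projectors $Q_t$ of rank $r$ and sides $\epsilon_{t,i}\in\{\pm1\}$ are fixed and known. Neuron $i$ is active at point $t$ when $s_i=\epsilon_{t,i}$. The attacker receives the signatures and the directions of the vectors
$$Q_t\sum_{i:\,s_i=\epsilon_{t,i}}g_{t,i}\,s_i\widehat A_i^\top,\qquad t\in[T].$$

**Theorem 3.** *There is an absolute constant $C_2$ such that the following hold in this model for $m\ge\max\{16r,T,C_2\}$.*

*(a) If $C_2(m/r)^2\log m\le T\le r/(C_2\log m)$, then Span Alignment with $E=0$ and $\lambda=4\log m$ recovers all signs with probability $1-O(m^{-2})$.*

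*(b) Every algorithm makes at least $\frac m8\exp(-24\,Tr^2/m^2)$ sign errors in expectation.*

*Proof.* (a) Condition on the signs and the gains. The matrix with rows $s_i\widehat A_i$ is standard Gaussian, and the $u_t$ are fixed. This is all that the proof of Theorem 1 uses.

Consider the $T\times m$ matrix of gains with the inactive entries set to zero. By Jensen's inequality, its expected norm is at most that of the full Gaussian matrix, which is at most $2\sqrt m$. By (G1), (G2) and Hoeffding's inequality, the following hold with probability $1-O(m^{-2})$:

- this matrix has norm at most $3\sqrt m$, and its squared row norms lie in $[m/8,2m]$;
- for every $j$ that is active on $S_j$, we have $T/(Cm)\le\|\beta\|^2\le CT/m$.

The Gram matrix of the $u_t$ then has norm at most 72. By the Schur product theorem, $\Gamma\preceq72\,\mathrm{Id}$, and so $\Lambda_j(S_j)\ge r\|\beta\|^2/73$. For large $C_2$ and $j$ active on $S_j$, we have $\|\beta\|\le1/C_0$, and the lower bound in Theorem 1(b) exceeds $4\sqrt{T\lambda}$. Theorem 1(a) handles the other neurons. A union bound over $j$ finishes the proof.

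(b) Fix $j$. We help the algorithm by revealing all other signs and the lengths of the observed vectors. With probability at least $1/2$, every point $t$ has $p_t\ge m/4$ active neurons other than $j$. Fix such signs.

Given the signatures, the observations are independent. Under the two values of $s_j$, the $t$-th observation has the laws $N(0,\Sigma_t)$ and $N(0,\Sigma_t+v_tv_t^\top)$, in some order. Here $v_t=Q_t\widehat A_j^\top$, and $\Sigma_t$ is an independent Wishart matrix on the range of $Q_t$ with $p_t$ degrees of freedom.

Put $h_t=v_t^\top\Sigma_t^{-1}v_t$. It is distributed as a ratio $\chi^2_r/\chi^2_{p_t-r+1}$ of independent variables, so
$$\mathbb Eh_t^2=\frac{r(r+2)}{(p_t-r-1)(p_t-r-3)}\le\frac{192\,r^2}{m^2}.$$
After whitening, the two laws differ in only one variance, which is $1$ for one and $1+h_t$ for the other. Their densities $f_0,f_1$ therefore satisfy
$$\Big(\int\sqrt{f_0f_1}\Big)^2=\frac1{\cosh(\frac12\log(1+h_t))}\ge e^{-h_t^2/8}.$$
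This quantity is multiplicative over independent observations. By Le Cam's inequality $\int\min(f_0,f_1)\ge\frac12(\int\sqrt{f_0f_1})^2$, any guess of $s_j$ is wrong with probability at least $\frac14\exp(-\sum_th_t^2/8)$. Average over the signatures using Jensen's inequality, multiply by $1/2$, and sum over $j$. ∎

## 7 Conclusion

Span Alignment replaces votes at the dual points of each neuron by a test on a shared set of normals. On Kaiming networks it provably recovers every sign below the last hidden layer from $O(\omega^2L^2\log n)$ normals, without the two hypotheses of eSOE+Alignment. In the independent-gain model, its dependence on the width and on the expansion is optimal. The optimal dependence on the depth, a guarantee for a wide last hidden layer, and the behavior of the score on trained networks remain open.
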